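\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{How Many Lighthouses Does a Proof Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The article measures the cost of completeness in Azimipour and Naumov's logic of influence on a fixed weighted sociogram. Consider $n$ agents and formulas about $m\ge 2$ given sets of initial adopters. In the worst case, a proof needs $m^{n/2}$ instances of Lighthouse axiom, and a class of networks that refutes all invalid formulas needs $m^n$ members, both up to a factor of $2^{O(n\log^2 n)}$. The worst-case number of instances needed to axiomatize a sociogram is $2^{n^2/2-\Theta(n\log n)}$. The constant $1/2$ cannot be lowered by any other sound axioms that mention $2^{o(n)}$ sets of initial adopters each, even if propositional reasoning is free.
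\end{abstract}

\section{Introduction}

In this article we ask how long it takes to prove a true statement about influence. In the threshold model of diffusion~\cite{g78}, an agent takes up a product once the combined influence of its current users on her reaches her threshold. The table of influences is called a \emph{sociogram}. Statement $A\rhd B$ says that a product handed to group $A$ spreads to everybody in group $B$. We call $A$ the \emph{seed} of this statement.

Azimipour and Naumov~\cite{an16} axiomatized the Boolean combinations of such statements that hold on a given sociogram whatever the thresholds are. They added a single principle, Lighthouse axiom, to Armstrong's axioms~\cite{a74}. The principle says that if the product spreads beyond a group $B$, then some outsider is won over by $B$ alone, and she would also be won over by any group that presses on her at least as hard. With $n$ agents, this axiom has up to $(2^n+1)^n$ instances. The decision procedure in~\cite{an16} inspects up to $(n2^n+1)^n$ networks. Both numbers are roughly $2^{n^2}$. We determine how far they can be reduced.

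Consider, for example, agents $y_1,\dots,y_{n-2}$ who each have influence $1$ on an agent $a$, and one more agent $x$. There are no other influences. A sample given to the isolated agent $x$ is wasted, so
\begin{equation}\label{isolated}
x\rhd a\to\varnothing\rhd a
\end{equation}
holds for all thresholds. Nevertheless, the most economical proof of this formula uses exactly $2^{n-2}$ instances of Lighthouse axiom, see Proposition~\ref{example}. The axiom has to name the set at which diffusion stops, and there are $2^{n-2}$ candidates.

One could repair this example with an axiom about isolated agents. Two questions then remain: how bad is the worst formula, and could a better choice of axioms avoid it? Our main results answer both.

\begin{enumerate}
\item A valid formula with $m\ge2$ seeds can be proved from $m^{n/2}\,2^{O(n\log^2n)}$ instances of Lighthouse axiom, and some need $m^{n/2}\,2^{-O(n\log n)}$. For the number of networks needed to refute all invalid formulas with $m$ given seeds, the same bounds hold with $m^n$ in place of $m^{n/2}$ (Theorem~\ref{main}). Up to these factors, the worst-case number of axioms is the square root of the worst-case number of models.
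\item The smallest set of instances that is complete for a sociogram has worst-case size $2^{n^2/2-\Theta(n\log n)}$ (Theorem~\ref{whole}).
\item Suppose that \emph{every} valid formula with at most $k\le 2^n/n^4$ seeds is admitted as an axiom. On a suitable sociogram, a formula with $O(nk)$ atoms still needs $2^{\Omega(n\log n)}$ axioms. If $k=2^{o(n)}$, then some formula still needs $2^{(1/2-o(1))n^2}$ of them (Theorem~\ref{lower}).
\end{enumerate}
As a by-product, for rational weights and formulas with polynomially many seeds, the exponential factor in the running time of the decision procedure drops to $2^{O(n\log^2 n)}$.

Other logics of threshold diffusion add marketing budgets~\cite{nt16} or dynamic and epistemic modalities~\cite{bcrs19}. We know of no earlier lower bound on proofs in the system of~\cite{an16}, and of no improvement of the two counts above.

The closest work on proof length is by Hadarean, Horn, and King~\cite{hhk15}. They bound from below the number of theory lemmas learned by an SMT solver, by exhibiting many spurious truth assignments no two of which are excluded by the same lemma. Our lower bounds follow this plan. Their lemmas are confined to the atoms of the input formula, while our axioms may use any atoms of the language. Lighthouse axiom also resembles the loop formulas of Lin and Zhao~\cite{lz04}. Lifschitz and Razborov~\cite{lr06} showed, under a complexity assumption, that a superpolynomial blow-up is unavoidable in such translations of logic programs. Our bounds are unconditional, but they restrict the number of seeds per axiom.

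Three more ideas come from elsewhere. Exponent $n/2$ is familiar from counting maximal empty orthants in $n$ dimensions, where it is attained by placing a staircase of points in each of $n/2$ coordinate planes, see~\cite{krsv08}. Our hard sociogram embeds such staircases among the sets of agents. The use of minimal conflicts is in the spirit of the implicational bases of Guigues and Duquenne~\cite{gd86}. To count outcomes of diffusion we use backwards analysis~\cite{s93}. Related counts appear in learning theory. Narasimhan, Parkes, and Singer~\cite{nps15} treat unknown weights, and their bound on VC dimension grows with the number of edges. Doron-Arad, Mehalel, and Mossel~\cite{dmm26} extract quadratically many bits from threshold gates that are evaluated repeatedly. Lemma~\ref{records} shows that, with known weights and irreversible adoption, polynomially many seeds reveal only $O(n\log^2n)$ bits.

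Sections~\ref{syntax section} and~\ref{axioms section} recall the logic and define our two measures. Section~\ref{example section} treats formula~(\ref{isolated}). Section~\ref{covers section} collects auxiliary facts. Sections~\ref{upper section} and~\ref{lower section} prove the upper and the lower bounds. Section~\ref{decidability section} gives the decision procedure, and Section~\ref{conclusion section} describes the gap that remains.

\section{Syntax and Semantics}\label{syntax section}

The language and the semantics are those of~\cite{an16}. Throughout, $\cA$ is a set of $n\ge2$ agents and $\log$ is the binary logarithm.

\begin{definition}
Formulas are Boolean combinations of atoms $A\rhd B$, where $A,B\subseteq\cA$. Set $A$ is a seed of a formula if some atom $A\rhd B$ occurs in it.
\end{definition}

\begin{definition}
A sociogram is a pair $(\cA,w)$ with $w:\cA^2\to[0,\infty)$. A network based on it is a triple $(\cA,w,\theta)$ with $\theta:\cA\to[0,\infty)$. The pressure of set $A$ on agent $b$ is $\|A\|_b=\sum_{a\in A}w(a,b)$.
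\end{definition}

\begin{definition}
Set $A$ is closed in a network if $\|A\|_b<\theta(b)$ for each $b\notin A$. By $A^*$ we denote the least closed superset of $A$. Atom $A\rhd B$ is true in the network if $B\subseteq A^*$. A formula is valid on a sociogram if it is true in each network based on it.
\end{definition}

Set $A^*$ is the result of diffusion: start with $A$ and keep adding agents whose thresholds have been reached. We omit braces around singletons in formulas.

\begin{definition}
The outcome of seeds $X_1,\dots,X_m$ in a network is tuple $(X_1^*,\dots,X_m^*)$. Let $M(n,m)$ be the largest number of outcomes that a list of at most $m$ seeds can have in the networks based on one sociogram with $n$ agents.
\end{definition}

The outcome determines the truth value of every formula with these seeds, and each outcome is described by such a formula. Thus, a class of networks refutes all invalid formulas with these seeds if and only if it realizes every outcome. In other words, $M(n,m)$ is the worst-case size of the smallest such class.

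\section{Axioms}\label{axioms section}

The system of~\cite{an16} has Modus Ponens as its only rule. Its axioms are all propositional tautologies, Armstrong's axioms
\begin{enumerate}
\item Reflexivity: $A\rhd B$, where $B\subseteq A$,
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$,
\item Augmentation: $A\rhd B\to A\cup C\rhd B\cup C$,
\end{enumerate}
and Lighthouse axiom
$$
\bigvee_{a\notin B}B\rhd a\to\bigvee_{a\notin B}C_a\rhd a,
\qquad\mbox{where $\|B\|_a\le\|C_a\|_a$ for each $a\notin B$.}
$$
By an \emph{instance} we always mean an instance of Lighthouse axiom. It has at most $n+1$ seeds. Azimipour and Naumov proved that, on every sociogram, a formula is derivable if and only if it is valid.

\begin{definition}
A set of formulas $\Gamma$ suffices for $\phi$ if $\phi$ is derivable from $\Gamma$, tautologies, and Armstrong's axioms. The cost of a valid formula is the least size of a set of instances that suffices for it. Let $L(n,m)$ be the largest cost of a valid formula with at most $m$ seeds on a sociogram with $n$ agents.
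\end{definition}

There are only $O(8^n)$ Armstrong's axioms. Hence, the shortest proof of a formula of cost $\ell$ has between $\ell$ and $2\ell+O(8^n)$ lines, and our bounds on $L(n,m)$ hold for the number of lines as well.

A \emph{closure operator} is a monotone map $c$ on subsets of $\cA$ such that $A\subseteq c(A)=c(c(A))$. Its fixed points are called \emph{$c$-closed}. Any family that contains $\cA$ and is closed under intersection is the family of closed sets of a unique closure operator. Atom $A\rhd B$ is \emph{true under} $c$ if $B\subseteq c(A)$.

\begin{lemma}\label{hitting}
Set $\Gamma$ suffices for $\phi$ if and only if each closure operator that falsifies $\phi$ also falsifies a member of $\Gamma$.
\end{lemma}
\begin{proof}
By propositional completeness, it is enough to recall that the truth assignments satisfying Armstrong's axioms are exactly those given by closure operators~\cite{a74}. Closure operators clearly satisfy these axioms. Conversely, given such an assignment, let $c(A)=\{a\mid A\rhd a\mbox{ is true}\}$. Augmentation and Transitivity derive $A\rhd B\cup B'$ from $A\rhd B$ and $A\rhd B'$. Together with Reflexivity and Transitivity, this shows that $A\rhd B$ is true if and only if $B\subseteq c(A)$. The last two axioms then say that $c$ is a closure operator.
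\end{proof}

\section{Example}\label{example section}

In this section we illustrate Lemma~\ref{hitting} on the sociogram from the introduction.

\begin{proposition}\label{example}
Formula~(\ref{isolated}) is valid and has cost $2^{n-2}$.
\end{proposition}
\begin{proof}
Let $Y=\{y_1,\dots,y_{n-2}\}$. For each $I\subseteq Y$, take the instance with $B=I\cup\{x\}$ and $C_b=I$ for all $b\notin B$. Suppose that $c$ falsifies~(\ref{isolated}). Then $a\in c(\{x\})$, and set $I=c(\varnothing)$ contains neither $a$ nor $x$. The instance for this $I$ is false under $c$. Thus, these $2^{n-2}$ instances suffice.

For the lower bound, fix $I\subseteq Y$. Let network $N_I$ have threshold $0$ on $I$, threshold $|I|+1$ at $a$, and threshold $1$ elsewhere. Its closed sets are $I$, $I\cup\{x\}$, and the supersets of $I\cup\{a\}$. Deleting $I\cup\{x\}$ from this family gives a closure operator $c_I$ that falsifies~(\ref{isolated}).

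Consider an instance false under $c_I$. Its conclusion is false in $N_I$ as well, because $C^*\subseteq c_I(C)$ for each $C$. By soundness, its set $B$ is closed in $N_I$. Since $B$ is not $c_I$-closed, $B=I\cup\{x\}$. Therefore, different sets $I$ require different instances.
\end{proof}

\section{Properties of Covers}\label{covers section}

In this section and the next we fix a sociogram. We also fix linear orders on the agents and on the sets of agents, to which the word ``first'' refers.

\begin{definition}
For any agent $a$, set $C\subseteq\cA$, and family $\cT$ of such sets, let
$$
h_a(C)=\begin{cases}\|C\|_a,&\mbox{if $a\notin C$,}\\-\infty,&\mbox{if $a\in C$,}\end{cases}
\qquad\qquad h_a(\cT)=\max_{C\in\cT}h_a(C),
$$
where the empty maximum is $-\infty$. Family $\cT$ covers set $B$ if $h_a(B)\le h_a(\cT)$ for each $a\in\cA$.
\end{definition}

The next construction is the canonical network of~\cite{an16}, applied to an arbitrary family. Choose $\epsilon>0$ smaller than every positive difference $\|A\|_a-\|B\|_a$. Network $N(\cT)$ has threshold $\theta(a)=0$ if $h_a(\cT)=-\infty$, and $\theta(a)=h_a(\cT)+\epsilon$ otherwise.

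\begin{lemma}\label{canonical}
Set $B$ is closed in $N(\cT)$ if and only if $\cT$ covers $B$.
\end{lemma}
\begin{proof}
For $a\in B$, inequality $h_a(B)\le h_a(\cT)$ always holds. For $a\notin B$, it is equivalent to $\|B\|_a<\theta(a)$ by the choice of $\epsilon$.
\end{proof}

Suppose that $\cT$ covers $B$. For each $a\notin B$, let $C_a$ be the first member of $\cT$ such that $h_a(C_a)\ge h_a(B)$. Then $a\notin C_a$ and $\|C_a\|_a\ge\|B\|_a$. We denote the resulting instance by $\Lambda(\cT,B)$.

\begin{lemma}\label{false instance}
If $\cT$ covers $B$, all members of $\cT$ are $c$-closed, and $B$ is not, then $\Lambda(\cT,B)$ is false under $c$.
\end{lemma}
\begin{proof}
The premise is true because $c(B)\ne B$. The conclusion is false because $a\notin C_a=c(C_a)$ for each $a\notin B$.
\end{proof}

\begin{definition}
A conflict of closure operator $c$ is a family of $c$-closed sets that covers a set which is not $c$-closed. It is minimal if no proper subfamily is a conflict.
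\end{definition}

By Lemma~\ref{false instance} and soundness, operator $A\mapsto A^*$ of a network has no conflicts.

\begin{lemma}\label{realized}
Let $\cT$ be a family of $c$-closed sets that is not a conflict. If $c(X)\in\cT$, then $X^*=c(X)$ in network $N(\cT)$.
\end{lemma}
\begin{proof}
Set $c(X)$ is closed in $N(\cT)$ by Lemma~\ref{canonical}. Thus, $X^*\subseteq c(X)$. By the same lemma, $\cT$ covers $X^*$. Hence, $X^*$ is $c$-closed. Therefore, $c(X)\subseteq X^*$.
\end{proof}

\begin{lemma}\label{conflict exists}
If $c$ falsifies a valid formula with seeds $X_1,\dots,X_m$, then $\{c(X_1),\dots,c(X_m)\}$ contains a minimal conflict.
\end{lemma}
\begin{proof}
If this family were not a conflict, then by Lemma~\ref{realized} some network would agree with $c$ on all atoms of the formula.
\end{proof}

\section{Upper Bounds}\label{upper section}

In this section we first count outcomes and then count instances. Both times we use the standard inequality
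\begin{equation}\label{binomial}
\sum_{j\le d}\binom{s}{j}\le(es/d)^d\qquad\mbox{for real $0<d\le s$.}
\end{equation}

\subsection{Counting Outcomes}

An outcome is determined by at most $n$ of its sets, one for each threshold. Writing these sets down takes $n^2$ bits. We describe each of them instead by what it adds to our knowledge of the thresholds.

\begin{lemma}\label{records}
Any $m\ge1$ seeds have at most $m^k\,e^{n(1+\ln k)^2}$ outcomes, where $k=\min(m,n)$.
\end{lemma}
\begin{proof}
Let $(Y_1,\dots,Y_m)$ be the outcome of $X_1,\dots,X_m$ in some network. Choose $k$ distinct indices that include, for each agent $a$, an index $i$ maximizing $h_a(Y_i)$. For an ordering $i_1,\dots,i_k$ of these indices, let $\cT_0=\varnothing$ and
$$
\cT_t=\{Y_{i_1},\dots,Y_{i_t}\},\qquad R_t=\{a\mid h_a(\cT_t)>h_a(\cT_{t-1})\}.
$$
Agent $a$ belongs to $R_t$ only if $i_t$ is the unique maximizer of $h_a(Y_i)$ among the first $t$ indices. In a uniformly random ordering this has probability at most $1/t$. Hence, we can fix an ordering for which
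\begin{equation}\label{few records}
\sum_{t=1}^k|R_t|\le n(1+\ln k).
\end{equation}
Call $(i_1,\dots,i_k;R_1,\dots,R_k)$ a \emph{code} of the outcome. By~(\ref{binomial}) with $s=nk$, at most $m^k(ek)^{n(1+\ln k)}$ tuples of this form satisfy~(\ref{few records}). This is the claimed bound, so it remains to recover the outcome from its code.

Suppose that $\cT_{t-1}$ has been recovered. The original network has no conflicts. Thus, by Lemma~\ref{realized}, diffusion from $X_{i_t}$ in $N(\cT_t)$ produces $Y_{i_t}$. This set is disjoint from $R_t$, because $h_a(Y_{i_t})>-\infty$ for $a\in R_t$. Outside of $R_t$, networks $N(\cT_t)$ and $N(\cT_{t-1})$ have the same thresholds. Hence, $Y_{i_t}$ is the result of diffusion from $X_{i_t}$ in $N(\cT_{t-1})$ when the agents of $R_t$ are never added. This recovers $\cT_t$.

Finally, $N(\cT_k)=N(\{Y_1,\dots,Y_m\})$ by the choice of the indices. By Lemma~\ref{realized}, the outcome in this network is $(Y_1,\dots,Y_m)$.
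\end{proof}

\subsection{Counting Instances}

An instance can use a different set $C_a$ for each agent $a$. The next lemma shows that only about $n/2$ sets have to be specified. At most $n/2$ sets serve two or more agents each. Sets that serve a single agent can, with one exception, be replaced by canonical ones.

\begin{lemma}\label{halving}
There is a partial function $\lambda$, depending only on the sociogram, with the following property. For each minimal conflict $\cT$ of each closure operator $c$, there are a subfamily $\cP\subseteq\cT$ with $|\cP|\le n/2$ and sets $U,B,E\subseteq\cA$ such that $\lambda(\cP,U,B,E)$ is an instance false under $c$.
\end{lemma}
\begin{proof}
We first define $\lambda$. If $U=\varnothing$, its value is $\Lambda(\cP,B)$. Otherwise, let $u$ be the first agent in $U$. For each $a\in U\setminus\{u\}$, consider the sets $D\subseteq\cA$ such that
\begin{equation}\label{candidates}
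\begin{aligned}
h_x(D)&\le h_x(\cP)&&\mbox{for each $x\notin U$,}\\
h_b(D)&<h_b(B)&&\mbox{for each $b\in U\setminus\{a\}$,}\\
h_a(D)&\ge h_a(B).
\end{aligned}
\end{equation}
Let $D_a$ be the first among those of them that minimize $h_a$. Put
$$
\lambda(\cP,U,B,E)=\Lambda\big(\cP\cup\{E\}\cup\{D_a\mid a\in U\setminus\{u\}\},\;B\big).
$$
The value is undefined if some $D_a$ does not exist or if the family does not cover $B$.

Now let $\cT$ be a minimal conflict of $c$. Say that $C\in\cT$ is \emph{tight} at $a$ if $h_a(C)=h_a(\cT)$. Start with $\cP=\varnothing$ and $U=\{a\mid h_a(\cT)>-\infty\}$. As long as some $C\in\cT$ is tight at two or more agents of $U$, add $C$ to $\cP$ and delete from $U$ all agents at which $C$ is tight. When this process stops,
\begin{enumerate}
\item $|\cP|\le n/2$, and $h_x(\cP)=h_x(\cT)$ for each $x\notin U$,
\item no member of $\cP$ is tight at an agent of $U$,
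\item each member of $\cT$ is tight at no more than one agent of $U$.
\end{enumerate}
Call a set \emph{bad} if it is covered by $\cT$ and is not $c$-closed. Bad sets exist because $\cT$ is a conflict.

\emph{Case I:} $U=\varnothing$. Let $B$ be any bad set and $E=\varnothing$. By item 1, $\cP$ covers $B$. Thus, $\Lambda(\cP,B)$ is false under $c$ by Lemma~\ref{false instance}.

\emph{Case II:} $U\ne\varnothing$. For each $a\in U$, choose $C_a\in\cT$ tight at $a$. Let $u$ be the first agent in $U$, let $E=C_u$, and let $B$ be a bad set with the least value of $h_u$. We claim that
\begin{equation}\label{off diagonal}
h_b(C_a)<h_b(B)\qquad\mbox{for all distinct $a,b\in U$.}
\end{equation}
Indeed, let $\cT'=\cP\cup\{C_a\mid a\in U\setminus\{b\}\}$. By items 2 and 3, $C_b\notin\cT'$. Thus, $\cT'$ does not cover $B$, due to the minimality of $\cT$. At the same time, $h_x(\cT')=h_x(\cT)\ge h_x(B)$ for each $x\ne b$. Hence, $h_b(\cT')<h_b(B)$, which proves~(\ref{off diagonal}).

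Let $a\in U\setminus\{u\}$. Set $C_a$ satisfies~(\ref{candidates}) by item 1, inequality~(\ref{off diagonal}), and its tightness at $a$. Thus, $D_a$ exists and $h_a(D_a)\le h_a(C_a)$. Together with the first two lines of~(\ref{candidates}), this shows that $\cT$ covers $D_a$. The second line also gives $h_u(D_a)<h_u(B)$. Hence, $D_a$ is not bad, by the choice of $B$. Therefore, $D_a$ is $c$-closed.

So family $\cP\cup\{E\}\cup\{D_a\mid a\in U\setminus\{u\}\}$ consists of $c$-closed sets. It covers $B$: the required inequality is supplied by $\cP$ outside of $U$, by $E$ at $u$, and by $D_a$ at each other $a\in U$. It remains to apply Lemma~\ref{false instance}.
\end{proof}

\begin{lemma}\label{upper all}
Each sociogram has a set of at most $8^n(2e\cdot2^n/n)^{n/2}$ instances that suffices for all valid formulas.
\end{lemma}
\begin{proof}
Take all values of $\lambda$ with $|\cP|\le n/2$. They suffice by Lemmas~\ref{hitting}, \ref{conflict exists}, and~\ref{halving}. The count follows from~(\ref{binomial}) with $s=2^n$.
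\end{proof}

\begin{lemma}\label{upper m}
$L(n,m)\le m^{n/2}\,2^{O(n\log^2n)}$ for each $m\ge2$.
\end{lemma}
\begin{proof}
Let $\phi$ be valid, with seeds among $X_1,\dots,X_m$. For each closure operator $c$ that falsifies $\phi$, take a minimal conflict $\cT$ from Lemma~\ref{conflict exists} and an instance $\lambda(\cP,U,B,E)$ from Lemma~\ref{halving}. These instances suffice for $\phi$ by Lemma~\ref{hitting}. We count the families $\cP$ that occur.

If $\cP$ is nonempty, remove one of its members. What is left has the form $\{c(X_i)\mid i\in I\}$, where $|I|\le n/2-1$. It is a proper subfamily of $\cT$, so it is not a conflict. By Lemma~\ref{realized}, tuple $(c(X_i))_{i\in I}$ is an outcome of seeds $(X_i)_{i\in I}$ in an actual network.

There are at most $\sum_{j\le n/2-1}m^j\le m^{n/2}$ choices of $I$. For each of them, Lemma~\ref{records} leaves at most $n^ne^{n(1+\ln n)^2}$ outcomes. There are at most $2^n$ choices of the removed member and $8^n$ choices of $U,B,E$. Therefore, the cost of $\phi$ is at most
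$$
8^n\left(1+2^n\,m^{n/2}\,n^n\,e^{n(1+\ln n)^2}\right).
$$
\end{proof}

\section{Lower Bounds}\label{lower section}

In this section we construct one sociogram that gives all remaining lower bounds. Its agents form about $n/2$ pairs. The two agents of a pair rank a large family of sets in opposite orders, so their thresholds can single out any member of the family. To reach exponent $n^2/2$, each family needs almost $2^n$ members. For this reason, the sets ranked by one pair are made of the agents of the other pairs.

\subsection{Preliminaries}

Let $n\ge128$ and $p=\lfloor(n-1)/2\rfloor$. Let $V=\{a_1,b_1,\dots,a_p,b_p\}$ and $t=\lceil\log p\rceil+1$. Fix a set $G\subseteq\{b_1,\dots,b_p\}$ of size $2t$. Since $\binom{2t-1}{t}\ge2^{t-1}\ge p$, we can choose distinct $t$-element sets $G_1,\dots,G_p\subseteq G$ such that $b_i\notin G_i$.

\begin{definition}
$\cF_i=\{C\subseteq V\setminus\{a_i,b_i\}\;:\;|C|=p\mbox{ and }C\cap G=G_i\}$.
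\end{definition}

If $C\in\cF_i$, then $G_j\subseteq C$ holds only for $j=i$. In particular, the families $\cF_i$ are pairwise disjoint.

\begin{lemma}\label{large}
$|\cF_i|\ge2^n/n^4$.
\end{lemma}
\begin{proof}
Let $q=p-t$. A member of $\cF_i$ is given by $q$ agents out of at least $2q-2$. Since $4^p\ge2^{n-2}$, $4^t\le4n^2$, and $2\le q\le n/2$,
$$
|\cF_i|\ge\binom{2q-2}{q}\ge\frac12\binom{2q-2}{q-1}\ge\frac{4^q}{16q}\ge\frac{2^n}{128n^3}\ge\frac{2^n}{n^4}.
$$
\end{proof}

Let $\delta=4^{-p}$. Assign values $\delta,2\delta,4\delta,\dots,2^{2p-1}\delta$ to the agents of $V$, one to each. Denote the value of agent $x$ by $v(x)$ and put $v(C)=\sum_{x\in C}v(x)$. The numbers $v(C)$, for $C\subseteq V$, are distinct multiples of $\delta$ in the interval $[0,1-\delta]$.

\subsection{Hard Sociogram}

Until the proof of Theorem~\ref{lower} we assume that $n=2p+1$. Let $W=2t+2$ and $H=pW+2t$. We write $[P]$ for $1$ if $P$ holds and for $0$ otherwise.

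\begin{definition}
Sociogram $S_n$ has agents $\cA=V\cup\{z\}$. For $x\in V$ and $i\le p$,
\begin{align*}
w(x,a_i)&=W+2[x\in G_i]+[x=b_i]+v(x),& w(z,a_i)&=H,\\
w(x,b_i)&=W+2[x\in G_i]-v(x),& w(z,b_i)&=H-1,\\
w(x,z)&=1,& w(z,z)&=0.
\end{align*}
A network based on $S_n$ is regular if $\theta(z)=p+1$ and, for each $i$,
$$
H\le\theta(a_i)\le H+1,\qquad H-1<\theta(b_i)\le H+1.
$$
\end{definition}

If $G_i\subseteq C\subseteq V$ and $|C|=p$, then
\begin{equation}\label{pressures}
\|C\|_{a_i}=H+[b_i\in C]+v(C),\qquad\|C\|_{b_i}=H-v(C).
\end{equation}

\begin{lemma}\label{regular}
In a regular network, $C^*=\cA$ for each set $C$ that is not closed. The closed sets are exactly the following:
\begin{enumerate}
\item set $\cA$ and all subsets of $V$ with fewer than $p$ elements,
\item set $\{z\}$, provided that $\theta(a_i)>H$ for each $i$,
\item the $p$-element sets $C\subseteq V$ such that, for each $i$ with $G_i\subseteq C$,
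\begin{enumerate}
\item if $a_i\notin C$, then $b_i\notin C$ and $H+v(C)<\theta(a_i)$,
\item if $b_i\notin C$, then $H-v(C)<\theta(b_i)$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C\subseteq V$. Its pressure on $z$ reaches $\theta(z)$ exactly when $|C|>p$. If $|C|<p$, then its pressure on each agent of $V$ is below $(p-1)W+2t+2=H-2t$. Thus, $C$ is closed. If $|C|>p$, then this pressure exceeds $(p+1)W-1=H+1$. Thus, $C^*=\cA$.

Suppose that $|C|=p$. If $G_i\not\subseteq C$, then $\|C\|_{a_i}\le H-1+v(C)<H$ and $\|C\|_{b_i}\le H-2$, so neither threshold is reached. If $G_i\subseteq C$, then~(\ref{pressures}) and $\theta(a_i)\le H+1$ give conditions (a) and (b).

The pressure of a proper superset of $\{z\}$ on each agent of $V$ exceeds $(H-1)+(W-1)\ge H+1$. Thus, its closure is $\cA$. Item 2 follows from the values of $w(z,a_i)$ and $w(z,b_i)$. Finally, if $\{z\}$ or a $p$-element subset of $V$ is not closed, then it gains an agent of $V$, and its closure is $\cA$ by the cases above.
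\end{proof}

For each $i$, let $\alpha_i\le\beta_i$ be values of $v$ on members of $\cF_i$. The \emph{window network} for these numbers has thresholds
$$
\theta(a_i)=H+\beta_i+\delta,\qquad\theta(b_i)=H-\alpha_i+\delta,\qquad\theta(z)=p+1.
$$
It is regular, and set $\{z\}$ is closed in it.

\begin{lemma}\label{window}
Let $G_i\subseteq C\subseteq V\setminus\{a_i\}$ and $|C|=p$. If $C$ is closed in the window network, then $\alpha_i\le v(C)\le\beta_i$. For $C\in\cF_i$, the converse also holds.
\end{lemma}
\begin{proof}
All values of $v$ are multiples of $\delta$. Hence, conditions (a) and (b) of Lemma~\ref{regular} for index $i$ together say that $b_i\notin C$ and $\alpha_i\le v(C)\le\beta_i$. If $C\in\cF_i$, then $b_i\notin C$ and no other index imposes a condition.
\end{proof}

For any tuple $\tau=(C_1,\dots,C_p)\in\cF_1\times\dots\times\cF_p$, let $N_\tau$ be the window network with $\alpha_i=\beta_i=v(C_i)$. Its only closed sets containing $z$ are $\{z\}$ and $\cA$. Thus, the family of its closed sets stays closed under intersection when $\{z\}$ is deleted. Let $c_\tau$ be the resulting closure operator. By Lemma~\ref{regular}, it maps each set that is not $c_\tau$-closed to $\cA$.

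\begin{lemma}\label{must mention}
If a formula valid on $S_n$ is false under $c_\tau$, then each of $C_1,\dots,C_p$ is a seed of this formula.
\end{lemma}
\begin{proof}
Fix $i$, and let $N$ be obtained from $N_\tau$ by lowering $\theta(a_i)$ to $H$. Network $N$ is regular, and it has no new closed sets. By Lemma~\ref{regular}, it loses $\{z\}$ and those closed $p$-element subsets of $V$ that contain $G_i$ and omit $a_i$. By Lemma~\ref{window} and the injectivity of $v$, the only such subset is $C_i$.

Hence, the closed sets of $N$ are the $c_\tau$-closed sets other than $C_i$. Both $N$ and $c_\tau$ send each non-closed set to $\cA$. Thus, $X^*=c_\tau(X)$ in $N$ for each $X\ne C_i$. Therefore, a formula that is false under $c_\tau$ and does not have seed $C_i$ is false in $N$, and so it is not valid.
\end{proof}

\subsection{Main Results}

We begin with the bound that holds for any choice of axioms.

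\begin{theorem}\label{lower}
Let $n\ge128$ and $p=\lfloor(n-1)/2\rfloor$. There is a sociogram with $n$ agents such that the following holds for each integer $r$ with $1\le r\le2^n/n^4$.
\begin{enumerate}
\item There is a valid formula $\phi_r$, with $pr+1$ seeds and $2pr+1$ atoms, such that for each $k\ge1$, if $\Gamma$ is a set of valid formulas with at most $k$ seeds each and $\Gamma$ suffices for $\phi_r$, then
$$|\Gamma|\ge(pr/k)^p.$$
\item Some $pr$ seeds have at least $(r^2/2)^p$ outcomes.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that $n$ is odd, and take $S_n$. By Lemma~\ref{large}, we can choose subfamilies $\cF'_i\subseteq\cF_i$ of size $r$. Let $\phi_r$ be formula
$$
\left(\bigwedge_{i=1}^p\;\bigvee_{C\in\cF'_i}\big(\neg(C\rhd a_i)\wedge\neg(C\rhd b_i)\big)\right)\to\neg(z\rhd a_1).
$$
Suppose that its premise is true in some network based on $S_n$, as witnessed by sets $C_i\in\cF'_i$. By~(\ref{pressures}), the pressure of $C_i$ on $a_i$ and on $b_i$ is at least that of $\{z\}$. Thus, there is an instance with $B=\{z\}$ and $C_{a_i}=C_{b_i}=C_i$. Its conclusion is false in the network. By soundness, $z\rhd a_1$ is false too. Hence, $\phi_r$ is valid.

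Formula $\phi_r$ is false under $c_\tau$ for each of the $r^p$ tuples $\tau\in\cF'_1\times\dots\times\cF'_p$. By Lemma~\ref{hitting}, each of these operators falsifies a member of $\Gamma$. Suppose that $\gamma\in\Gamma$ has $k_i$ seeds in $\cF'_i$. The families are disjoint, so $k_1+\dots+k_p\le k$. By Lemma~\ref{must mention}, formula $\gamma$ is false under $c_\tau$ for at most $k_1\cdots k_p\le(k/p)^p$ of the tuples. This proves item 1.

For each $i$, there are $r(r+1)/2$ ways to choose $\alpha_i\le\beta_i$ among the values of $v$ on $\cF'_i$. By Lemma~\ref{window}, different choices give different outcomes of the seeds in $\cF'_1\cup\dots\cup\cF'_p$. This proves item 2.

If $n$ is even, add an isolated agent $y$ to the above sociogram on $2p+1$ agents. Formula $\phi_r$ stays valid, and the outcomes stay distinct. Erasing $y$ from all sets preserves tautologies, Armstrong's axioms, and Modus Ponens, and does not increase the number of seeds. It also turns valid formulas into formulas valid on the smaller sociogram, as one sees by giving $y$ threshold $0$. Thus, item 1 carries over.
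\end{proof}

Taking $r=k$ gives a formula with $O(nk)$ atoms that needs $p^p=2^{\Omega(n\log n)}$ axioms. Taking $r=\lfloor2^n/n^4\rfloor$ and $k=2^{o(n)}$ gives $2^{(1/2-o(1))n^2}$. Some restriction on $k$ is necessary, since $\phi_r$ itself could be declared an axiom.

\begin{theorem}\label{main}
There is a constant $K$ such that, for all $n\ge128$ and $2\le m\le2^n$,
\begin{align*}
m^{n/2}\,2^{-Kn\log n}&\le L(n,m)\le m^{n/2}\,2^{Kn\log^2n},\\
m^{n}\,2^{-Kn\log n}&\le M(n,m)\le m^{n}\,2^{Kn\log^2n}.
\end{align*}
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{upper m} and Lemma~\ref{records}. If $m<n^4$ and $K\ge4$, then both lower bounds are at most $1$, while $M(n,m)\ge1$ trivially and $L(n,m)\ge1$ by Proposition~\ref{example}.

Otherwise, apply Theorem~\ref{lower} with $r=\lfloor m/n^4\rfloor\ge m/(2n^4)$ and $k=n+1\le3p$. Note that $pr+1\le m$. Also, $m^p\ge m^{n/2}2^{-n}$, because $p\ge n/2-1$ and $m\le2^n$. Therefore,
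\begin{align*}
L(n,m)&\ge(r/3)^p\ge m^{n/2}\,2^{-n}\,(6n^4)^{-n/2},\\
M(n,m)&\ge(r^2/2)^p\ge m^n\,4^{-n}\,(8n^8)^{-n/2}.
\end{align*}
\end{proof}

\begin{theorem}\label{whole}
Over sociograms with $n$ agents, the worst-case size of the smallest set of instances that suffices for all valid formulas is $2^{n^2/2-\Theta(n\log n)}$. The same is true of the worst-case cost of a single valid formula.
\end{theorem}
\begin{proof}
Both quantities are at least $L(n,2^n)$, which is at least $2^{n^2/2-Kn\log n}$ for $n\ge128$ by Theorem~\ref{main}. Both are at most $2^{n^2/2-(n/2)\log n+O(n)}$ by Lemma~\ref{upper all}.
\end{proof}

\section{Decidability}\label{decidability section}

The procedure in~\cite{an16} tests a formula on a class of networks that depends only on the sociogram. By Theorem~\ref{main} with $m=2^n$, any such class has at least $2^{n^2-O(n\log n)}$ members in the worst case. So the class chosen there is optimal up to a factor of $2^{O(n\log n)}$. A much smaller class is available once it may depend on the seeds.

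\begin{theorem}
Given a sociogram with $n$ agents and rational weights, and a formula with $m\ge1$ seeds, derivability can be decided in time $m^n\,2^{O(n\log^2n)}$ times a polynomial in the size of the input.
\end{theorem}
\begin{proof}
Let $\epsilon=1/(2d)$, where $d$ is a common denominator of the weights. List all tuples $(i_1,\dots,i_k;R_1,\dots,R_k)$ that satisfy~(\ref{few records}). Apply to each of them the decoding procedure from the proof of Lemma~\ref{records}. In polynomial time it returns a network $N(\cT_k)$ based on the sociogram, whether or not the tuple is a code of an outcome. Every outcome is realized by one of these networks. Therefore, the formula is valid, and thus derivable, if and only if it is true in all of them.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have shown that about $2^{n^2/2}$ instances of Lighthouse axiom always give a complete system, and that no sound axioms with subexponentially many seeds each can improve the leading term of this exponent. The corresponding number of networks is about $2^{n^2}$.

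Theorem~\ref{main} determines $\log L(n,m)$ and $\log M(n,m)$ asymptotically whenever $\log m$ grows faster than $\log^2n$. A gap remains for short formulas. If $m$ is polynomial in $n$ and at least $n^2$, then Theorems~\ref{lower} and~\ref{main} place both logarithms between $\Omega(n\log n)$ and $O(n\log^2n)$. The extra logarithm enters only through Lemma~\ref{records}. The gap would close if $n$ seeds on $n$ agents always had $2^{O(n\log n)}$ outcomes. We do not know whether they do.

\begin{thebibliography}{99}

\bibitem{a74} W.~W. Armstrong. Dependency structures of data base relationships. In \emph{Information Processing 74}, pages 580--583. North-Holland, 1974.

\bibitem{an16} S.~Azimipour and P.~Naumov. Lighthouse principle for diffusion in social networks. arXiv:1601.04098, 2016.

\bibitem{bcrs19} A.~Baltag, Z.~Christoff, R.~K. Rendsvig, and S.~Smets. Dynamic epistemic logics of diffusion and prediction in social networks. \emph{Studia Logica}, 107:489--531, 2019.

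\bibitem{dmm26} I.~Doron-Arad, I.~Mehalel, and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.

\bibitem{g78} M.~Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology}, 83:1420--1443, 1978.

\bibitem{gd86} J.-L. Guigues and V.~Duquenne. Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires. \emph{Math\'ematiques et Sciences Humaines}, 95:5--18, 1986.

\bibitem{hhk15} L.~Hadarean, A.~Horn, and T.~King. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602, 2015.

\bibitem{krsv08} H.~Kaplan, N.~Rubin, M.~Sharir, and E.~Verbin. Efficient colored orthogonal range counting. \emph{SIAM Journal on Computing}, 38:982--1011, 2008.

\bibitem{lr06} V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? \emph{ACM Transactions on Computational Logic}, 7:261--268, 2006.

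\bibitem{lz04} F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic program by SAT solvers. \emph{Artificial Intelligence}, 157:115--137, 2004.

\bibitem{nps15} H.~Narasimhan, D.~C. Parkes, and Y.~Singer. Learnability of influence in networks. In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{nt16} P.~Naumov and J.~Tao. Marketing impact on diffusion in social networks. arXiv:1601.05283, 2016.

\bibitem{s93} R.~Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}, pages 37--67. Springer, 1993.

\end{thebibliography}

\end{document}
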